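# The rank defect of the kinks and the complexity of first-order tests in piecewise smooth optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a piecewise smooth function in abs-normal form, first-order minimality can be tested in polynomial time if the active kinks are linearly independent. Without any qualification the test is co-NP-complete. We determine what happens in between. Suppose that the abs-linearization has rational data and that the Jacobian of its $s$ active kinks has rank $s-k$. Up to polynomial factors, first-order minimality can be decided in time $2^{k+o(k)}$ and first-order convexity in time $s^k$. The latter test decides subdifferential regularity if the function is piecewise linear or satisfies the Mangasarian–Fromovitz kink qualification (MFKQ). Under the strong exponential time hypothesis, neither exponent can be reduced by a constant factor. We also characterize first-order minimality by a KKT condition in which the number of multiplier vectors is bounded in terms of $k$ alone. For fixed $k$, both MFKQ and Mordukhovich stationarity of the linearization can be tested in polynomial time, whereas testing Clarke stationarity is NP-complete already for $k=0$. For unrestricted $k$, testing MFKQ is co-NP-complete, as Walther and Griewank conjectured.

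**Key words.** abs-normal form, kink qualification, subdifferential regularity, first-order convexity, parameterized complexity

**AMS subject classifications.** 49J52, 90C56, 90C60

## 1. Introduction and motivation

Let $\varphi:\mathbb R^n\to\mathbb R$ be evaluated by a program whose instructions are smooth except for calls of abs, max, and min. At a point $\mathring x$, algorithmic differentiation yields a compact description of the directional derivative $\psi=\varphi'(\mathring x;\cdot)$, called its abs-linear form. If $s$ absolute values have argument zero at $\mathring x$, then $\psi$ has up to $2^s$ linear pieces. One wants to know which concepts of nonsmooth analysis can be verified without visiting them all.

Following Walther and Griewank [19], we consider

- first-order minimality (FOM): $\psi\ge0$;
- first-order support (FOS): $\psi$ has a linear minorant, that is, $\varphi$ has a regular subgradient at $\mathring x$;
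- first-order convexity (FOC): $\psi$ is convex.

Subdifferential regularity (REG) implies FOC. The converse holds for piecewise linear $\varphi$ and, by [19, Thm. 3.11], under MFKQ.

The known complexity results for abs-normal forms concern two extreme cases. Under the linear independence kink qualification (LIKQ), a single multiplier vector decides FOM [8]. Without it, FOM is co-NP-complete, as shown by Tian and So [18]. Although LIKQ is generic [4], a single structural dependence among the kinks destroys it. The optimality conditions of [9] then involve all signatures, and the convexity test of [7] inspects all boundaries between pieces. Ye [20] has studied stationarity tests for piecewise affine functions from the viewpoint of parameterized complexity.

We measure the failure of LIKQ by the *kink defect* $k$, which is $s$ minus the rank of the Jacobian of the active kinks. Bounding $k$ restricts neither the dimension, nor the number of kinks, nor their nesting depth. We are not aware of earlier complexity bounds in terms of this parameter.

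In our main result, ETH and SETH denote the exponential time hypothesis and its strong form. The degree of poly never depends on $k$, and $\partial^M$ and $\partial^C$ are the Mordukhovich and Clarke subdifferentials.

**Theorem 1.1.** *Let $\psi$ be given in abs-linear form by rational data of encoding length $\ell$, with $s$ active kinks and defect $k$. In the lower bounds, $\varepsilon>0$ and the function $\chi$ are arbitrary.*

1. *FOM and FOS can be decided in time $2^{k+o(k)}\operatorname{poly}(\ell)$. Under SETH, neither can be decided in time $(2-\varepsilon)^k\operatorname{poly}(\ell)$.*
2. *FOC can be decided in time $s^k\operatorname{poly}(\ell)$. Under SETH, it cannot be decided in time $\chi(k)s^{(1-\varepsilon)k}\operatorname{poly}(\ell)$.*
3. *MFKQ and the condition $0\in\partial^M\psi(0)$ can be decided in time $s^{O(k)}\operatorname{poly}(\ell)$. Under ETH, there is a $\delta>0$ such that neither can be decided in time $\chi(k)s^{\delta k}\operatorname{poly}(\ell)$. For unrestricted $k$, testing MFKQ is co-NP-complete.*
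4. *Testing $0\in\partial^C\psi(0)$ is NP-complete already for $k=0$.*

The last assertion of part 3 was conjectured in [19]. That paper also argues that regularity is harder to test than optimality. Parts 1 and 2 confirm this under SETH: each additional dependent kink costs a factor of about $2$ for optimality and about $s$ for regularity. However, the separation does not occur at $k=0$, where [19] places it; see Remark 3.5.

Section 2 introduces the defect. The algorithms are derived in sections 3 and 4. The latter also contains a KKT theorem without any kink qualification, an application to complementarity constraints, and a second-order test. Section 5 proves the lower bounds, and section 6 lists open questions.

## 2. The kink defect

**The abs-linear form.** We take $\mathring x=0$. Absolute values with a nonzero argument there are locally smooth, so we count them among the smooth elementals. The program then reads

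$$\tilde z=F(x,|\tilde z|),\qquad \varphi(x)=f(x,|\tilde z|),$$

where $F$ and $f$ are $C^1$, $\tilde z(0)=0\in\mathbb R^s$, and $F_j$ depends on $|\tilde z_i|$ only for $i<j$. Linearizing $F$ and $f$ gives

$$z=Zx+L|z|,\qquad \psi(x)=a^\top x+b^\top|z|, \tag{1}$$

with $L$ strictly lower triangular. The first equation has a unique solution $z=z(x)$. The matrices $Z$ and $L$ are the reduced matrices $\check Z$ and $\check L$ of [19].

For a *signature* $\sigma\in\{-1,1\}^s$, put $\Sigma=\operatorname{diag}(\sigma)$ and

$$J_\sigma=(\Sigma-L)^{-1}Z,\qquad C_\sigma=\{x:\Sigma z(x)\ge0\}.$$

**Definition 2.1.** The *kink defect* is $k=s-\operatorname{rank}Z$. LIKQ means $k=0$. MFKQ means that for every $\sigma$, either $J_\sigma x>0$ is solvable or $J_\sigma x\ge0$ forces $x=0$.

Exactly $k$ rows of $Z$ are linear combinations of earlier rows. We denote their index set by $\mathcal D$ and its complement by $\mathcal I$.

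*Example 2.2.* The half pipe $\max(x_2^2-\max(x_1,0),0)$ of [19] has $k=1$ at the origin. If the active kinks are the differences $x_u-x_v$ along the edges of a graph, then $k$ is the number of independent cycles. Thus a periodic total variation term has $k=1$ at a constant vector, in every dimension.

**Lemma 2.3.**

(a) *One has $C_\sigma=\{x:J_\sigma x\ge0\}$, and $|z(x)|=J_\sigma x$ on this cone.*

(b) *Any two of these cones intersect in a common face.*

(c) *The rows of $J_\sigma$ indexed by $\mathcal I$ form a basis of the row space of $Z$.*

*Proof.* For $y\ge0$, the vector $\Sigma y$ solves the first equation of (1) exactly when $(\Sigma-L)y=Zx$. This gives (a). Inside either cone, $C_\sigma\cap C_{\sigma'}$ is given by $z_j=0$ for all $j$ with $\sigma_j\ne\sigma'_j$, which gives (b). Since $(\Sigma-L)^{-1}$ is invertible and lower triangular, the first $j$ rows of $J_\sigma$ and of $Z$ have the same span for every $j$. This gives (c). ∎

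**A representation in dimension $k+1$.** Suppose that $a=Z^\top\mu$ for some $\mu$. Otherwise $\psi$ decreases linearly along a direction in $\ker Z$ and has no local minimizer. Choose $N\in\mathbb R^{k\times s}$ with $\ker N=\operatorname{range}Z$, and define

$$W(\zeta)=\bigl(N(\zeta-L|\zeta|),\ \mu^\top(\zeta-L|\zeta|)+b^\top|\zeta|\bigr)\in\mathbb R^{k+1}.$$

A *literal* is a pair $l=(j,\pm)$, and its vector is $w_l=W(\pm e_j)$. A set of literals is *consistent* if no index occurs with both signs. For a set $T$ of literals, $\operatorname{cone}(T)$ denotes the convex cone generated by their vectors.

**Lemma 2.4.** *There is an $x$ with $z(x)=\zeta$ and $\psi(x)=\gamma$ if and only if $W(\zeta)=(0,\gamma)$. Moreover,*

$$W(\zeta)=\sum_{\zeta_j\ne0}|\zeta_j|\,w_{(j,\operatorname{sgn}\zeta_j)}. \tag{2}$$

*Proof.* The equation $Zx=\zeta-L|\zeta|$ is solvable exactly when $N$ annihilates its right-hand side, and then $a^\top x=\mu^\top(\zeta-L|\zeta|)$. Formula (2) holds because $W$ is linear in $(\zeta,|\zeta|)$. ∎

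Hence the search for a descent direction is a colorful linear program in the sense of Bárány and Onn [2], with two vectors of each color.

## 3. Convexity conditions

Since $\psi$ is positively homogeneous, it is convex if and only if it is subadditive. We show that few pairs of points need to be tested. The idea of testing pairs that share no cone comes from Batyrev's convexity criterion in toric geometry; see [5].

Call $x$ and $x'$ *opposed* if $z_j(x)z_j(x')<0$ for some $j$. Equivalently, no $C_\sigma$ contains both. Put

$$\omega_\rho(x)=\sum_{j=1}^s\rho^j|z_j(x)|.$$

**Lemma 3.1.** *If $x$ and $x'$ are opposed, then $\omega_\rho(x+x')<\omega_\rho(x)+\omega_\rho(x')$ for all sufficiently small $\rho>0$.*

*Proof.* Let $j$ be the first index with opposite signs. Induction in (1) gives $z_i(x+x')=z_i(x)+z_i(x')$ for $i\le j$, since for $i<j$ the absolute values add as well. The $j$th term of $\omega_\rho$ is therefore strictly subadditive, the earlier terms are additive, and the later ones are $O(\rho^{j+1})$. ∎

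Call $\tau\in\{-1,0,1\}^s$ *sparse* if it has at most $k+1$ nonzero entries with index in $\mathcal I$. Two sparse vectors are *neighbors* if they differ in at most two entries with index in $\mathcal I$. The entries with index in $\mathcal D$ are unrestricted. For each sparse $\tau$ that occurs as $\operatorname{sgn}z(x)$, choose an arbitrary such point $x_\tau$.

**Theorem 3.2.** *The function $\psi$ is convex if and only if*

$$\psi(x_\tau+x_{\tau'})\le\psi(x_\tau)+\psi(x_{\tau'}) \tag{3}$$

*for all pairs of neighbors $\tau,\tau'$ that occur.*

*Proof.* Necessity is clear. For sufficiency, assume that $\psi$ is not convex. The linear term is irrelevant and $z(x)$ depends only on $Zx$, so we may assume $\operatorname{rank}Z=n$.

*Step 1: a wall across which every opposed pair violates subadditivity.* Call the $n$-dimensional cones $C_\sigma$ *chambers*. They cover $\mathbb R^n$. A *wall* is a common facet $\Gamma=C\cap C'$ of two distinct chambers. For each wall, fix $p\in\operatorname{relint}\Gamma$ and $d$ with $p+d\in\operatorname{int}C$ and $p-d\in\operatorname{int}C'$. By Lemma 2.3(b), these two points are opposed.

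For a continuous function $g$ that is linear on each chamber, let

$$\beta_\Gamma(g)=g(p+d)+g(p-d)-g(2p).$$

The function $g$ is convex if and only if $\beta_\Gamma(g)\ge0$ for all walls, because a generic segment passes between chambers only through relative interiors of walls. Also, $\beta_\Gamma(g)=0$ means that $g$ has the same linear piece on $C$ and $C'$.

By Lemma 3.1, we can fix $\omega=\omega_\rho$ strictly subadditive on all pairs $p\pm d$ and on all opposed pairs $x_\tau,x_{\tau'}$. Set

$$\theta=\max_\Gamma\frac{-\beta_\Gamma(\psi)}{\beta_\Gamma(\omega)}>0,$$

and let $\Gamma=C\cap C'$ attain the maximum. Then $g=\psi+\theta\omega$ is convex and agrees on $C\cup C'$ with one linear function. By convexity, this linear function is a minorant of $g$. Hence $g(x+x')\ge g(x)+g(x')$ for $x\in C$ and $x'\in C'$, that is,

$$\psi(x+x')-\psi(x)-\psi(x')\ \ge\ \theta\bigl(\omega(x)+\omega(x')-\omega(x+x')\bigr). \tag{4}$$

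Some $z_j$ has opposite signs at $p+d$ and $p-d$. It vanishes on the facet $\Gamma$, so it has opposite strict signs on $C\setminus\Gamma$ and $C'\setminus\Gamma$. Thus every point of the first set is opposed to every point of the second.

*Step 2: sparse points on both sides of this wall.* By Lemma 2.3, $y=|z_{\mathcal I}|$ is a linear coordinate system on $C$. In these coordinates,

$$C=\{y\ge0:Dy\ge0\},\qquad Dy=|z_{\mathcal D}|,$$

where $D$ has $k$ rows. Carathéodory's theorem gives $\bar y\ge0$ with $D\bar y=Dy(p)$, whose support has size at most $k$ and lies in the support of $y(p)$. Let $\bar p\in C$ be the corresponding point. Every $z_j$ that vanishes at $p$ also vanishes at $\bar p$. Therefore $\bar p\in\Gamma$, and $z_{\mathcal D}(\bar p)=z_{\mathcal D}(p)$.

Let $h$ be a linear form that vanishes on $\Gamma$ and is positive on $\operatorname{int}C$. Since $C$ lies in the orthant $y\ge0$, some coordinate vector $e_i$ satisfies $h(e_i)>0$.

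We claim that $\bar y+te_i\in C\setminus\Gamma$ for small $t>0$. A row of $D$ that is positive at $p$ is positive at $\bar p$, and so remains positive. A row that vanishes at $p\in\operatorname{relint}\Gamma$ vanishes on all of $\Gamma$, and so is a nonnegative multiple of $h$. This proves the claim.

We have found a point of $C\setminus\Gamma$ whose vector $z_{\mathcal I}$ differs from $z_{\mathcal I}(\bar p)$ in one entry. The same argument, with the same $\bar p$, gives such a point in $C'\setminus\Gamma$. Their sign vectors $\tau,\tau'$ are sparse neighbors. Membership in $C$, $C'$, and $\Gamma$ depends only on the sign vector. Thus $x_\tau\in C$ and $x_{\tau'}\in C'$ are opposed, and (4) shows that they violate (3). ∎

**Corollary 3.3.** *FOC can be decided in time $s^k\operatorname{poly}(\ell)$. So can REG if $\varphi$ is piecewise linear or satisfies MFKQ.*

*Proof.* There are at most $2^{k+1}3^k\binom{s+1}{k+1}$ sparse vectors, each with at most $3^k(2s+1)^2$ neighbors. Since $\binom{s+1}{k+1}\le(s+1)s^k/k!$ and $18^k/k!$ is bounded, there are $O(s^{k+3})$ inequalities (3), with an absolute constant.

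For each $\tau$, substitute $|z|=\operatorname{diag}(\tau)z$ in (1). Require $\tau_jz_j\ge1$ if $\tau_j\ne0$, and $z_j=0$ otherwise. This linear system yields a point $x_\tau$ of polynomial encoding length, or shows that there is none. ∎

*Example 3.4.* For the gradient cube $\psi(x)=|x_2-|x_1||+\varepsilon|x_1|$, the sign vectors $(\pm1,0)$ are represented by the points $(\pm1,1)$. Inequality (3) reads $2\le2\varepsilon$, which is the convexity threshold found in [19].

*Remark 3.5.* For $k=0$, Corollary 3.3 conflicts with the co-NP-completeness asserted in [19, Thm. 5.4], unless P = NP. The reduction given there starts from the validity of a conjunction of clauses. That can be checked clause by clause in polynomial time, so the reduction does not establish hardness.

## 4. Support and optimality conditions

**Few branch problems suffice.** For a single signature, testing $\psi\ge0$ on $C_\sigma$ is a linear program, called a *branch problem*. Under LIKQ, two opposite signatures decide FOM, which underlies the reflection step of [10]. We extend this to every $k$.

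A set $\mathcal U\subset\{-1,1\}^s$ is *$d$-universal* if every prescription of at most $d$ signs is met by one of its members. Naor, Schulman, and Srinivasan [15] construct such a set of size $2^dd^{O(\log d)}\log s$, in time $2^dd^{O(\log d)}\operatorname{poly}(s)$.

**Theorem 4.1.** *If FOM fails, then $\psi$ takes negative values on $C_\sigma$ for at least a fraction $2^{-k-1}$ of all signatures, and for some member of every $(k+1)$-universal set. Consequently, FOM and FOS can be decided in time $2^{k+o(k)}\operatorname{poly}(\ell)$.*

*Proof.* If $a\notin\operatorname{range}Z^\top$, there is a descent direction in $\ker Z$, and it lies in every cone. Otherwise, Lemma 2.4 shows that $(0,-1)\in\operatorname{cone}(T)$ for a consistent $T$. By Carathéodory's theorem we may take $|T|\le k+1$. Lemma 2.4 then yields a descent direction with at most $k+1$ nonzero switching variables. It lies in $C_\sigma$ whenever $\sigma$ matches their signs. This proves the first assertion and the bound for FOM.

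FOS asks whether the polyhedron $\{g:g^\top x\le\psi(x)\text{ for all }x\}$ is nonempty. Generators of the cones $C_\sigma$ give defining inequalities of polynomial encoding length. The FOM test for $\psi(x)-g^\top x$ is a separation oracle. Hence the ellipsoid method decides nonemptiness with $\operatorname{poly}(\ell)$ calls of this test [12, Chap. 6]. ∎

The argument carries over to programs with complementarity constraints. Write their linearized feasible cone as

$$K=\{d:Ad\ge0,\ 0\le Gd\perp Hd\ge0\},$$

with $m$ biactive pairs. B-stationarity in the sense of [17] means that the objective gradient $c$ satisfies $c^\top d\ge0$ on $K$.

**Corollary 4.2.** *Let $k$ be the codimension of $\{(Gu,Hu):Au=0\}$ in $\mathbb R^{2m}$. Then $2^{k+o(k)}\log m$ of the $2^m$ branch linear programs decide B-stationarity.*

*Proof.* Write $Bd=(Gd,Hd)$, and let $d\in K$ be a descent direction. If $c$ does not vanish on $\ker A\cap\ker B$, every branch contains a descent direction. Otherwise $c^\top u=\mu^\top Bu$ on $\ker A$ for some $\mu$.

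Consider the pairs $(t,y)\ge0$ satisfying the $k+1$ linear equations

$$y-tBd\in B(\ker A),\qquad t\,c^\top d+\mu^\top(y-tBd)=c^\top d.$$

One solution is $(1,Bd)$. Hence there is a solution supported on at most $k+1$ of its nonzero positions. It gives a descent direction $td+u\in K$ with $Au=0$ and $B(td+u)=y$. A $(k+1)$-universal set of branches detects this direction. ∎

**Multipliers.** Let $\mathcal A=\{\lambda\in\mathbb R^s:a+Z^\top\lambda=0\}$. By linear programming duality, $\psi\ge0$ on $C_\sigma$ if and only if some $\lambda\in\mathcal A$ satisfies

$$\Sigma\lambda\le b+L^\top\lambda. \tag{5}$$

A priori, each of the $2^s$ branches might need its own multiplier. In fact, the number needed is bounded independently of $s$ and $n$.

**Theorem 4.3.** *FOM holds if and only if there is a set $\Lambda\subset\mathcal A$ with at most $2^{k^3}$ elements such that every signature satisfies (5) for some $\lambda\in\Lambda$.*

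*Proof.* Sufficiency is clear, so assume FOM. Then $\mathcal A$ is an affine space of dimension $k$, which settles the case $k=0$. Let $k\ge1$, and associate with each literal the convex set

$$H_{(j,\pm)}=\{\lambda\in\mathcal A:\pm\lambda_j\le(b+L^\top\lambda)_j\}.$$

By FOM, every consistent family of these sets has a common point.

We build a tree whose nodes fix some of the signs, starting with none. At a node, consider the chosen set for each fixed index and both sets for each free index. If they have a common point, the node is a leaf, and that point serves all signatures extending the node.

Otherwise, Helly's theorem gives a subfamily $\mathcal F$ of at most $k+1$ sets with empty intersection. It is inconsistent, so it contains both sets of some free index. Thus it involves at most $k$ free indices and at most $k-1$ fixed ones. Branch on all its free indices, creating at most $2^k$ children.

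Let $\mathcal F_1,\mathcal F_2,\dots$ be the families along a path. For $p<q$, join $q$ to $p$ if $\mathcal F_q$ involves an index fixed at step $p$. Each step is joined to at most $k-1$ earlier steps, so this graph is $k$-colorable.

If the path had more than $k^2$ steps, then $k+1$ of them would be pairwise unjoined. An index shared by two of the corresponding families was fixed before both steps, so it has the same sign in both. Any choice of one set from each family is therefore consistent.

The colorful Helly theorem of Lovász [1] states that, given $k+1$ finite families of convex sets in $\mathbb R^k$, each with empty intersection, some choice of one set from each has empty intersection. This contradicts FOM. Hence the depth is at most $k^2$, and there are at most $2^{k^3}$ leaves. ∎

For $k=0$, this is the condition $|\lambda|\le b+L^\top\lambda$ of [8]. At least $2^k$ multipliers can be necessary: take $z_i=z_{k+i}=x_i$ and $\psi=\sum_{i\le k}(|z_i|-|z_{k+i}|)$. A signature with $\sigma_i=\sigma_{k+i}$ forces $\lambda_i=\sigma_i$.

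**Second-order conditions.** The defect also controls a test for the nonlinear function itself. We say that $\varphi$ has *quadratic growth* if $\varphi(x)\ge\varphi(0)+c\|x\|^2$ near $0$ for some $c>0$.

**Theorem 4.4.** *Let $F$ and $f$ be $C^2$, with given rational first and second derivatives at the origin. Assume that $\psi\ge0$, with equality only on $\ker Z$. Then, for each fixed $k$, quadratic growth can be decided in polynomial time.*

*Proof.* Put $q(x)=\frac12F_{xx}[x,x]$ and

$$Q(x)=\bigl(Nq(x),\ \mu^\top q(x)-\tfrac12f_{xx}[x,x]\bigr).$$

Write $\Delta=\varphi(x)-\varphi(0)$. Since $\tilde z=O(\|x\|)$, Taylor's formula gives

$$W(\tilde z)=Q(x)+(0,\Delta)+O(\|x\|\|\tilde z\|)+o(\|x\|^2). \tag{6}$$

We claim that quadratic growth fails if and only if

$$Q(v)=W(\zeta)+(0,\gamma)\quad\text{for some }v\in\ker Z\setminus\{0\},\ \zeta\in\mathbb R^s,\ \gamma\ge0. \tag{7}$$

If (7) holds, then $\zeta=Zu+L|\zeta|+q(v)$ for some $u$. Along $x=tv+t^2u$, induction over the components gives $\tilde z=t^2\zeta+o(t^2)$. By (6), $\Delta=-\gamma t^2+o(t^2)$, so quadratic growth fails.

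Conversely, let $x\to0$ along a sequence with $\max(\Delta,0)=o(\|x\|^2)$. By the hypothesis and Lemma 2.4, $W(\zeta)+(0,\gamma)$ with $\gamma\ge0$ vanishes only for $(\zeta,\gamma)=0$. Homogeneity gives a constant $c'$ such that

$$\|\zeta\|+\gamma\le c'\|W(\zeta)+(0,\gamma)\|.$$

Apply this to $\zeta=\tilde z$ and $\gamma=\max(-\Delta,0)$. By (6), both are $O(\|x\|^2)$, and hence so is $Zx$. Dividing (6) by $\|x\|^2$ and passing to a subsequence gives (7).

By (2) and Carathéodory's theorem, (7) says that $Q(v)$ lies in one of at most $(2s+2)^{k+1}$ simplicial cones. Each cone is described by $k+1$ linear equations and inequalities. With squared slack variables, we must decide whether $k+1$ homogeneous quadratic equations have a nonzero real solution. For a fixed number of equations this takes polynomial time [3, 11]. ∎

**Limiting subgradients and MFKQ.**

**Theorem 4.5.** *The condition $0\in\partial^M\psi(0)$ and MFKQ can both be decided in time $s^{O(k)}\operatorname{poly}(\ell)$.*

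*Proof.* Since $\psi$ is piecewise linear and homogeneous, $0\in\partial^M\psi(0)$ holds exactly when $\psi$ has a local minimizer. We may therefore assume $a=Z^\top\mu$. A point $x$ is a local minimizer exactly when $\psi(x)=0$ and $\psi\ge0$ on all cones $C_\sigma$ containing $x$. By Lemma 2.4, such a point exists if and only if some consistent set $T$ satisfies:

(a) $E=\operatorname{cone}(T)$ is a linear subspace;

(b) no consistent $S\supset T$ has $(0,-1)\in\operatorname{cone}(S)$.

Given such a $T$, Steinitz's theorem provides $T_0\subset T$ with $|T_0|\le2k+2$ and $\operatorname{cone}(T_0)=E$. Extend $T_0$ arbitrarily to a maximal consistent set $T_1$ of literals with vectors in $E$. Then $T_1$ satisfies (a).

Suppose that some $S\supset T_1$ violates (b). Every index of $T$ occurs in $T_1$ by maximality, so $(S\setminus T_1)\cup T$ is consistent. It generates the same cone as $S$, which contradicts (b) for $T$.

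It thus suffices to enumerate the sets $T_0$ and to test one extension $T_1$ of each. Condition (b) is checked on the sets of at most $k+1$ literals whose union with $T_1$ is consistent.

For MFKQ, we may assume $k\ge1$. The range of $J_\sigma$ is the kernel of $M_\sigma=N(\Sigma-L)$. This matrix has rank $k$ and columns $m_{(j,\sigma_j)}$, where $m_{(j,\pm)}=N(\pm e_j-Le_j)$.

By Stiemke's alternative, $J_\sigma x>0$ is unsolvable exactly when the pointed cone $\{\lambda:M_\sigma^\top\lambda\ge0\}$ is nonzero. It then has an extreme ray, which is orthogonal to $k-1$ independent columns. Also, $J_\sigma x\ge0$ has a nonzero solution exactly when $\ker Z\ne\{0\}$ or at most $k+1$ columns of $M_\sigma$ are positively dependent.

Enumerate the $s^{O(k)}$ candidate rays $\lambda$, and call a literal $l$ *allowed* if $\lambda^\top m_l\ge0$. MFKQ fails exactly when, for some candidate, every index has an allowed literal, and either $\ker Z\ne\{0\}$ or some consistent set of at most $k+1$ allowed literals has positively dependent columns. ∎

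## 5. Complexity analysis

SETH states that for every $\varepsilon>0$ there is a clause width for which satisfiability in $\nu$ variables cannot be decided in time $O((2-\varepsilon)^\nu)$. ETH states that, for some $\delta>0$, 3-SAT cannot be decided in time $O(2^{\delta\nu})$. By the sparsification lemma [13], one may assume in both cases that there are $O(\nu)$ clauses. All functions constructed below are piecewise linear.

**Theorem 5.1.** *Under SETH, neither FOM nor FOS can be decided in time $(2-\varepsilon)^k\operatorname{poly}(\ell)$.*

*Proof.* Take a formula of fixed clause width with $O(\nu)$ clauses that is not a tautology. Split its clauses into $r=O(\nu/\log\nu)$ groups of at most $\lceil\log_2\nu\rceil$ clauses. Let $V_i$ be the set of variables in group $i$.

Define $P\subset[-1,1]^\nu\times[0,1]^r$ by $\sum_i\eta_i\ge1$ and

$$\eta_i\le\sum_{j\in V_i}(1-\alpha_j\xi_j)\quad\text{for all }i\text{ and all }\alpha\in\{-1,1\}^{V_i}\text{ satisfying group }i.$$

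This description has polynomial size. If $\xi\in\{-1,1\}^\nu$ satisfies the formula, these inequalities force $\eta=0$, which is infeasible. If $\xi$ falsifies group $i$, then $(\xi,e_i)\in P$. Thus $P\ne\emptyset$, and $P$ projects onto $[-1,1]^\nu$ exactly when the formula is unsatisfiable.

After adding redundant bounds, write $P=\{v:|Av-p|\le q\}$, with $A=[A_1\ A_2]$ split according to $v=(\xi,\eta)$. Set

$$\psi(x)=p^\top x+q^\top|x|-\|A_1^\top x\|_1+\|A_2^\top x\|_1.$$

Its defect is $k=\nu+r=(1+o(1))\nu$. By duality, the support function of $P$ is

$$h_P(u)=\min\{p^\top x+q^\top|x|:A^\top x=u\}.$$

Hence FOM means that $h_P(u_1,u_2)+\|u_2\|_1\ge\|u_1\|_1$ for all $u$, or equivalently

$$[-1,1]^\nu\times\{0\}\subset P+\bigl(\{0\}\times[-1,1]^r\bigr).$$

This holds exactly when the formula is unsatisfiable. Finally, $\min(\psi,0)$ has defect $k+1$, and it has a linear minorant exactly when $\psi\ge0$. ∎

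The next two reductions use the block splitting technique of Pătraşcu and Williams [16].

**Theorem 5.2.** *Under SETH, FOC cannot be decided in time $\chi(k)s^{(1-\varepsilon)k}\operatorname{poly}(\ell)$. The same holds for REG of piecewise linear functions.*

*Proof.* Take a formula with $m=O(\nu)$ clauses, and split its variables into $r$ nearly equal blocks. Let $G_i$ be the set of assignments to block $i$, and let $G_{ic}\subset G_i$ contain those that satisfy clause $c$. Introduce real variables $t$, $\eta_{ic}$, and $x_j$ for $j\in\bigcup_iG_i$. With $y_j=\max(x_j+t,0)$, define

$$\begin{aligned}h(t,x,\eta)={}&\bigl(m-1-(m+1)r\bigr)t+m\sum_jy_j\\&+\sum_{c=1}^m\max_{i\le r}\Bigl(\eta_{ic}-\sum_{j\in G_{ic}}y_j\Bigr)+\sum_{i=1}^r\max\Bigl(\sum_{j\in G_i}y_j,\ (m+2)t\Bigr),\end{aligned}$$

and let $\psi=h(|x_0|,x,\eta)$. Evaluate each clause maximum by successive binary maxima. Every kink except the last $r$ then introduces a new variable, and the last $r$ are dependent. So $k=r$.

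The displayed expression is convex in $(t,y,\eta)$ and nondecreasing in $y$. Hence $h$ is convex. It follows that $\psi$ is convex if and only if $h(t,\cdot)\ge h(0,\cdot)$ for all $t\ge0$. Indeed, this is necessary because $\psi$ is even in $x_0$, and sufficient because it makes $h$ nondecreasing in $t\ge0$. By convexity and continuity, it is equivalent to nonnegativity of the right derivative $\partial_t^+h(0,x,\eta)$ on any dense set.

Use the points where all $x_j\ne0$ and each clause maximum has a unique maximizer $i(c)$. Put $S=\{j:x_j>0\}$. Every set $S$ occurs together with every map $i(\cdot)$. Let $e$ be the number of sets $G_i$ missed by $S$, and let $d=|S|-(r-e)\ge0$. Then

$$\partial_t^+h=-1+e+d+\sum_{c=1}^m\bigl(1+d-|S\cap G_{i(c),c}|\bigr).$$

Since $|S\cap G_i|\le1+d$, every term after $-1$ is a nonnegative integer. They all vanish exactly when $S$ selects one assignment for each block and the assignment of block $i(c)$ satisfies $c$, for every $c$. Thus $\psi$ is nonconvex if and only if the formula is satisfiable.

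Here $s=O(r2^{\nu/r}+rm)$. For constant $r$, the assumed algorithm would decide satisfiability in time $2^{(1-\varepsilon)\nu+O(\nu/r)}\operatorname{poly}(\nu)$. For large $r$ this contradicts SETH. ∎

**Theorem 5.3.** *Testing MFKQ is co-NP-complete. Under ETH, there is a $\delta>0$ such that neither MFKQ nor $0\in\partial^M\psi(0)$ can be decided in time $\chi(k)s^{\delta k}\operatorname{poly}(\ell)$.*

*Proof.* Take a SUBSET SUM instance with $\nu$ positive integers. Split them into $r\ge2$ nearly equal nonempty blocks, and list the distinct subset sums of each block. Choose an integer $B$ larger than both the target and $r$ times the total sum. Add $B(r+1)^{i-1}$ to every entry of list $i$, and add the sum of these $r$ offsets to the target.

This gives distinct positive integers $d_1,\dots,d_m$ in lists $G_1,\dots,G_r$, and a target $t$. Any $r$ of them with sum $t$ come from different lists. Such a choice exists exactly when the original instance is solvable.

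*MFKQ.* We use Erickson's modified moment curve [6]. NP-hardness of detecting a singular maximal minor goes back to Khachiyan [14]. Put $\alpha_j=rd_j-t$, and let $N$ have the columns

$$(1,\alpha_j,\dots,\alpha_j^{r-2},\alpha_j^r)^\top.$$

The determinant of $r$ columns is their Vandermonde determinant times the sum of their $\alpha_j$. Since $m>r$ and the $\alpha_j$ are distinct, $N$ has rank $r$. Let $L=0$, and let the columns of $Z$ be a basis of $\ker N$. Then $k=r$ and $n=m-r$. A set of $n$ rows of $Z$ is dependent exactly when the complementary $r$ columns of $N$ are. So such a set exists exactly when the instance is solvable.

Suppose that no such set exists. Then the rows vanishing at any $v\ne0$ are independent, and every nonzero solution of $\Sigma Zv\ge0$ can be perturbed to a strict one. Thus MFKQ holds.

Suppose instead that some $n$ rows are dependent. Choose $v\ne0$ on which they vanish, and $\lambda\ne0$ supported on them with $\lambda^\top Z=0$. The supports of $\lambda$ and $Zv$ are disjoint, so some $\sigma$ satisfies $\Sigma\lambda\ge0$ and $\Sigma Zv\ge0$. Then $\Sigma Zx>0$ is unsolvable, and MFKQ fails.

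For $r=\nu$ this reduction is polynomial. A signature that violates MFKQ can be verified by linear programming, which proves co-NP-completeness.

*Limiting subgradients.* Write $u^+=\max(u,0)$, choose $K>\max(t,d_1,\dots,d_m)$, and set

$$\psi(x)=K\sum_{i=1}^r\Bigl|\sum_{j\in G_i}x_j^+-x_0^+\Bigr|+\sum_jd_jx_j^+-tx_0^++\min(x_0,0).$$

Using one kink for each coordinate and one for each list, we again have $k=r$.

At a local minimizer, $\psi=0$ and $x_0>0$. Each list contains at most one positive coordinate, since otherwise we could shift mass toward a smaller $d_j$. That coordinate equals $x_0$, since $K>d_j$. Now $\psi=0$ and $K>t$ imply that every list has a positive coordinate and that the selected numbers sum to $t$.

Conversely, given a solution, set $x_0$ and the selected coordinates to $1$, and all others to $-1$. Near this point,

$$\psi=\sum_{j\text{ selected}}\bigl(K|x_j-x_0|+d_j(x_j-x_0)\bigr)\ge0.$$

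So $0\in\partial^M\psi(0)$ exactly when the instance is solvable.

Under ETH, the standard reduction from sparse 3-SAT gives a $\delta_0>0$ such that SUBSET SUM with $\nu$ numbers of $O(\nu)$ bits cannot be decided in time $O(2^{\delta_0\nu})$. Both constructions have $s=O(r2^{\nu/r})$. Taking $\delta=\delta_0/2$ and a large constant $r$ proves the lower bounds. ∎

Hardness of Clarke stationarity for general piecewise affine functions was shown in [18]. The last reduction shows that LIKQ does not remove it.

**Theorem 5.4.** *Testing $0\in\partial^C\psi(0)$ is NP-complete for $k=0$.*

*Proof.* For $k=0$, every $C_\sigma$ is a chamber, and $\partial^C\psi(0)$ is the convex hull of the corresponding gradients. Carathéodory's theorem gives membership in NP.

Let $D$ be the signed incidence matrix of a graph with maximum cut size $\kappa$, and let $\theta\ge0$ be an integer. With one variable for each edge $e$ and each vertex $v$, define

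$$z_0=x_0,\qquad z_e=x_e+|z_0|,\qquad z_v=x_v+\sum_eD_{ve}|z_e|,\qquad \psi_0=\sum_v|z_v|.$$

Here $Z$ is the identity, so $k=0$. On $C_\sigma$, the gradient of $\psi_0$ has the components

$$g_v=\sigma_v,\qquad g_e=\sigma_e\sum_vD_{ve}\sigma_v,\qquad g_0=\sigma_0\sum_eg_e.$$

The extreme values of $g_0$ are $\pm2\kappa$. Reversing $\sigma_0$ and all $\sigma_v$ preserves $g_0$ and negates the other components. By averaging, $\partial^C\psi_0(0)$ meets the $g_0$-axis exactly in $[-2\kappa,2\kappa]$. Hence $\psi=\psi_0-2\theta x_0$ is Clarke stationary at $0$ if and only if $\kappa\ge\theta$. This is a reduction from MAX CUT. ∎

Together with Corollary 3.3 and Theorems 4.1 and 4.5, these four theorems prove Theorem 1.1.

## 6. Summary and outlook

The polynomial tests available under LIKQ survive any fixed number of dependencies among the active kinks. As this number $k$ grows, first-order minimality costs about $2^k$ and first-order convexity about $s^k$, and both rates are optimal under SETH. The defect also separates the regular, Mordukhovich, and Clarke subdifferentials of the linearization into three levels of complexity, assuming ETH.

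Our regularity test for nonlinear functions still needs MFKQ. Some assumption is unavoidable, since the irregular half pipe has the directional derivative $\psi=0$. We have not determined the optimal number of multipliers in Theorem 4.3, which lies between $2^k$ and $2^{k^3}$, or the optimal exponents in Theorem 4.5. We also do not know whether Theorem 3.2 has an efficient analogue for programs containing Euclidean norms.
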